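\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Local and global behavior of the free recall dynamics\\ of working memory near the Hopf threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a free recall model with $n$ hypercolumns of $m$ minicolumns each, and with symmetric weights whose blocks have constant row sums. Li, Liu, Liu and Hu found a locally unique, locally stable limit cycle just above a critical coupling. They assume a simple leading eigenvalue, a lower bound on the adaptation gain and, for $m\ge4$, an inequality for the leading eigenvector. We strengthen their theorem in three ways. First, for a simple leading eigenvalue we determine, up to a case of equality, the parameters for which no eigenvector condition is needed. Second, for a simple leading eigenvalue and sufficiently strong adaptation, the equilibrium is globally asymptotically stable up to and including the critical coupling. Slightly above it, the limit cycle is the only closed orbit and attracts almost every solution. For $m=2$ this holds for every gain at which the Hopf bifurcation occurs. Third, without simplicity, sufficiently strong adaptation gives a closed orbit for all but finitely many couplings in an interval whose relative length depends only on $m$.
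\end{abstract}

\noindent\textbf{Key Words:} Working memory, Free recall, Hopf bifurcation, Global asymptotic stability, Limit cycle

\section{Introduction}

Working memory keeps a few items available for reasoning, and free recall is the reactivation of these items without a cue. Lansner et al.\ \cite{Lansner} described this process by a modular attractor network. The modules are called hypercolumns and their units minicolumns. The minicolumns of a hypercolumn compete through a softmax function, and adaptation gradually suppresses the winner. If all outputs in each hypercolumn become equal, nothing is recalled. It is therefore important to know when this uniform state attracts every solution, and what replaces it when it loses stability.

G.~Villani et al.\ \cite{GVillani} treated $m=2$ minicolumns per hypercolumn with weights of equal magnitude. They gave a condition for synchronization and found a Hopf bifurcation in the synchronized planar system. For related Potts networks with adaptation, limit cycles are computed numerically in \cite{Basu}. The closest work, and to our knowledge the strongest for general $m$, is that of Li, Liu, Liu and Hu \cite{Li}. Let $\mu$ be the leading eigenvalue of the weights, $g$ the adaptation gain and $\alpha\in(0,1)$ the adaptation rate (see Section 2). Their Theorem 3 gives a stable limit cycle, unique near the equilibrium, for $\mu$ slightly above
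\[
\mu_c=m(1+\alpha).
\]
It requires that $\mu$ be simple, that $g\ge m(1+\alpha)^2$ if $m\ge3$, and that a fourth moment ratio $K$ of the leading eigenvector be at most $3$ if $m\ge4$. For $m\ge5$ the last condition already fails when a single pattern is stored. Their Proposition 2 gives global stability for large $g$, but only when $\mu<2(1+\alpha)$. The global dynamics for $\mu\ge2(1+\alpha)$ were left open.

In this paper, under the same assumptions on the weights, we prove the following.
\begin{itemize}
\item Let $\mu$ be simple and $g>m\alpha^2$. Theorem \ref{th:local} replaces the remaining conditions of \cite{Li} by one weaker inequality, which is sharp over the class of all networks. For $g\ge m(1+\alpha)^2$, no eigenvector condition is needed once $g>m\alpha^2+\frac{\alpha m(m-2)^2}{2(m-1)}$.
\item Let $\mu$ be simple and $g$ sufficiently large ($g>2\alpha^2$ suffices if $m=2$). Our main result, Theorem \ref{th:global}, shows that the equilibrium is globally asymptotically stable if and only if $\mu\le\mu_c$. Slightly above $\mu_c$ there is exactly one closed orbit in the whole state space, and it attracts all solutions outside a manifold of codimension two.
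\item Let $\mu$ have any multiplicity and let $g$ be sufficiently large. Theorem \ref{th:multiple} gives a closed orbit for all but finitely many $\mu\in(\mu_c,\kappa_m\mu_c)$. Here $\kappa_m>1$ depends only on $m$, and $\kappa_2=5/2$.
\end{itemize}
In the last two statements, ``sufficiently large'' depends on the network, and we do not compute the bound.

The main difficulty is that the softmax function has slope $1/m$ at the equilibrium but slope arbitrarily close to $1/2$ elsewhere. An argument that uses only the largest slope cannot pass $\mu=2(1+\alpha)$. We show that, in the limit of strong adaptation, the term responsible for the excess slope is the time derivative of a cubic function of the adaptation variables. It can then be absorbed in a Lyapunov function.

Section 2 states the model. Section 3 contains the results and their proofs, with two computations deferred to the appendices. Section 4 gives examples, and Section 5 concludes.

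\section{Problem formulation}

There are $n\ge2$ hypercolumns, each with $m\ge2$ minicolumns. A vector $\xi\in\R^{mn}$ has blocks $\xi_r\in\R^m$ and entries $\xi_{rj}$. Products, powers and logarithms of vectors are taken entrywise. We write $\xi\cdot\zeta$ for the scalar product, $|\xi|$ for the Euclidean norm and $\one$ for a vector of ones. The states $s$ and adaptation levels $a$ obey \cite{Lansner,Li,GVillani}
\begin{equation}\label{model}
\dot s=Wf(s)-s-a,\qquad \dot a=gf(s)-\alpha a,\qquad
f_{rj}(s)=\frac{e^{s_{rj}}}{\sum_{l}e^{s_{rl}}}.
\end{equation}
Here $0<\alpha<1$, and $g>0$ is the constant denoted by $\bar g_a$ in \cite{Li}. The weight matrix $W$ has $m\times m$ blocks $W_{rk}=(w_{rj,kl})_{j,l}$, with $W_{rr}=0$. The following assumptions are in force throughout.

\begin{assumption}
$W=W^T$.
\end{assumption}
\begin{assumption}
There are numbers $\lambda_{rk}$ such that $W_{rk}\one=\lambda_{rk}\one$.
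\end{assumption}
\begin{remark}
In \cite{Li} it is also assumed that $\lambda_{rk}=\lambda_{kr}$. This follows from symmetry, since $m\lambda_{rk}=\one^TW_{rk}\one$.
\end{remark}

Let $E$ be the space of vectors each of whose blocks has sum zero, and let $\Pi$ be the orthogonal projection onto $E$. The matrix $W$ preserves $E^\perp$, and hence $E$. Its trace on $E$ is zero, so its largest eigenvalue on $E$ is positive unless $W|_E=0$. We vary the coupling by writing
\[
W=\mu W_0,\qquad \mu\ge0,
\]
where $W_0|_E$ has eigenvalues $1=\sigma_1\ge\sigma_2\ge\cdots$ and orthonormal eigenvectors $p^{(1)},p^{(2)},\dots$. Thus $\mu$ is the number $\mu_1$ of \cite{Li}, and it is simple when $\sigma_2<1$. We put
\[
p=p^{(1)},\qquad \beta=1+\alpha,\qquad \mu_c=m\beta,\qquad \gamma=g/m,\qquad \Omega=\gamma-\alpha^2 .
\]

\section{Analysis of the dynamical system}

The vector $u(s)=mf(s)-\one$ lies in $E$ and depends only on $\Pi s$. Hence (\ref{model}) is the direct product of an affine system on $E^\perp\times E^\perp$, with eigenvalues $-1$ and $-\alpha$, and the system
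\begin{equation}\label{sys}
\dot s=Au(s)-s-a,\qquad \dot a=\gamma u(s)-\alpha a,\qquad (s,a)\in E\times E,
\end{equation}
where $A=\frac1mW|_E$. All our statements about (\ref{sys}) therefore transfer to (\ref{model}). The origin corresponds to the equilibrium at which all outputs equal $1/m$. On $E$ define
\[
\Delta=\beta I-A,\qquad U_r=m\log\Big(\frac1m\sum_je^{s_{rj}}\Big),\qquad U=\sum_rU_r,\qquad M=\frac{\partial u}{\partial s}.
\]
The operator $M$ is block diagonal, with blocks $M_r$, and $M(0)=I$. The next lemma collects standard facts; for the slope bound see, e.g., \cite{Wang}.

\begin{lemma}\label{lem:soft}
(i) On $E$ we have $\nabla U=u$, $0\le U_r\le u_r\cdot s_r$ and $s=\Pi\log(\one+u)$. Moreover $U\to\infty$ as $|s|\to\infty$.

(ii) For $\xi\in E$,
\begin{equation}\label{var}
\xi\cdot M\xi=|\xi|^2+u\cdot\xi^2-\frac1m\sum_r(u_r\cdot\xi_r)^2 .
\end{equation}

(iii) $0<M_r\le\frac m2I$, and the upper bound is strict if $s_r\ne0$. In particular $u\cdot s\ge\frac2m|u|^2$.
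\end{lemma}

Proof: The two identities in (i) are direct calculations. The inequalities hold because $U_r$ is convex and vanishes at $0$ together with its gradient. The growth follows from $U_r\ge m\max_js_{rj}-m\log m$.

For (ii) and (iii) consider one block, and put $o=(\one+u)/m$. Then $\frac1m\xi\cdot M\xi$ is the variance of $\xi$ under the probability vector $o$, which gives (\ref{var}). For $\xi\ne0$ with sum zero, this variance satisfies
\[
0<\sum_{j<l}o_jo_l(\xi_j-\xi_l)^2\le2\sum_jo_j(1-o_j)\xi_j^2\le\tfrac12|\xi|^2 .
\]
Equality in the last step requires two of the $o_j$ to be $1/2$, so that $m=2$ and $s_r=0$. The final claim follows from $u=\big(\int_0^1M(ts)\,dt\big)s$. $\blacksquare$

\medskip
A solution is called \emph{bounded complete} if it is bounded on all of $\R$. Let $\mathcal A_\mu$ be the union of the orbits of these solutions, and put $B=\max_r\sum_k\max_{j,l}|w_{rj,kl}|$.

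\begin{lemma}\label{lem:attr}
(i) The set $\mathcal A_\mu$ is compact, attracts bounded sets, and is upper semicontinuous in $\mu$. If $\mathcal A_\mu=\{0\}$, the origin is globally asymptotically stable.

(ii) On $\mathcal A_\mu$ we have $U_r+|a_r|^2/(2\gamma)\le2mB/\alpha$ for every $r$.

(iii) (cf.\ \cite[Proposition 1]{Li}) If $g>\alpha(\mu-2)$, the origin is the only equilibrium.
\end{lemma}

Proof: The system is a bounded perturbation of a stable linear system. It has an absorbing ball, uniformly for bounded $\mu$, so (i) is the standard theorem on global attractors \cite[Chapter 3]{Hale}.

For (ii), Assumptions 1 and 2 give
\[
u_r\cdot(Au)_r=m\sum_k\big(f_r^TW_{rk}f_k-\lambda_{rk}/m\big)\le2mB .
\]
Therefore $H_r=U_r+|a_r|^2/(2\gamma)$ satisfies
\[
\dot H_r=u_r\cdot(Au)_r-u_r\cdot s_r-\alpha|a_r|^2/\gamma\le2mB-\alpha H_r ,
\]
and we integrate from $-\infty$.

For (iii), an equilibrium satisfies $s=(A-\gamma/\alpha)u$. By Lemma \ref{lem:soft}(iii), $2|u|^2\le(\mu-g/\alpha)|u|^2$, so $u=0$. $\blacksquare$

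\subsection{Bifurcation analysis}

In the direction $p^{(i)}$, the linearization of (\ref{sys}) has the characteristic polynomial
\begin{equation}\label{char}
\lambda^2+d_i\lambda+\Omega+\alpha d_i,\qquad d_i=\beta-\mu\sigma_i/m ,
\end{equation}
where the $d_i$ are the eigenvalues of $\Delta$. The origin is thus unstable for all $\mu>\mu_c$. If $g>m\alpha^2$, nonzero imaginary eigenvalues occur exactly when $\mu\sigma_i=\mu_c$ for some $i$. They equal $\pm\mathrm i\sqrt\Omega$ and cross to the right with positive speed as $\mu$ increases.

We use two known theorems. Both concern an analytic family $\dot v=X_\mu(v)$ on $\R^k$ with $X_\mu(0)=0$.

\begin{theorem}[\cite{Kuznetsov,Marsden}]\label{th:hopf}
Suppose that at $\mu=\mu_c$ the Jacobian at $0$ has simple eigenvalues $\pm\mathrm i\omega_0\ne0$ which cross to the right with positive speed, and that its other eigenvalues have negative real parts. Let $\zeta$ be an eigenvector for $\mathrm i\omega_0$. Then for small $h>0$ there are periodic solutions of frequency $\omega$ with
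\[
v=2h\,\mathrm{Re}(\zeta e^{\mathrm i\omega t})+O(h^2),\qquad\omega=\omega_0+O(h^2),\qquad\mu=\mu_c+c_2h^2+O(h^3).
\]
If $c_2\ne0$, there are a neighborhood $\mathcal N$ of $0$ and $\delta>0$ such that, for $\mu_c<\mu<\mu_c+\delta$:

(A) if $c_2>0$ (the supercritical case), $\mathcal N$ contains exactly one closed orbit, this orbit is orbitally asymptotically stable, and every solution that stays in $\mathcal N$ tends to it or to $0$;

(B) if $c_2<0$ (the subcritical case), $\mathcal N$ contains no closed orbit.
\end{theorem}

For $\mu$ in an open interval $\mathcal I$, consider the triples $(v(T\,\cdot),\mu,T)$, where $v$ is a nonconstant solution with period $T$, not necessarily minimal. Let $\Sigma$ be the closure of this set in $C(\R/\mathbb Z,\R^k)\times\mathcal I\times(0,\infty)$. The following is the case of the global Hopf theorem \cite{AY,CM}, in the form of \cite[Theorem 3.3]{Wu}, in which all crossing numbers have the same sign.

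\begin{theorem}[\cite{CM,Wu}]\label{th:wu}
Suppose that, for all $\mu\in\mathcal I$, the origin is the only equilibrium and its Jacobian is invertible. Suppose that imaginary eigenvalues occur for only finitely many $\mu$, and always cross from left to right. If $\mathrm i\omega_0$ with $\omega_0>0$ is an eigenvalue at $\mu_c\in\mathcal I$, of any multiplicity, then $(0,\mu_c,2\pi/\omega_0)$ belongs to a noncompact connected component of $\Sigma$.
\end{theorem}

For $\Omega>0$ and $d\ge0$ define
\begin{equation}\label{rho}
\rho(d)=\frac{\alpha}{2\Omega}-\frac{\alpha^2d}{\Omega(\Omega+\alpha d)}+\frac{d\,(\Omega P/\beta-Sd)}{2\Omega Q(d)},
\end{equation}
where
\begin{gather*}
P=-8\Omega^2+(4+24\alpha+10\alpha^2)\Omega-\alpha^2(5+3\alpha),\\
S=(2\Omega-\alpha)(4\Omega+\alpha^2),\qquad Q(d)=(\alpha d-3\Omega)^2+4\Omega d^2 .
\end{gather*}
Since $\rho(0)>0$ and $\rho(d)\to-1$ as $d\to\infty$, the number $\bar\rho=\max_{d\ge0}\rho(d)$ exists and is positive. It depends only on $\alpha$ and $g/m$. We also put
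\[
q=\Pi p^2,\qquad\theta=\frac1m\sum_r|p_r|^4,\qquad K=\frac1\theta\sum_{r,j}p_{rj}^4,\qquad K_m=1+\frac{(m-2)^2}{m-1}.
\]
Note that $|q|^2=\sum_{r,j}p_{rj}^4-\theta=(K-1)\theta$.

\begin{lemma}\label{lem:coef}
Let $\sigma_2<1$ and $g>m\alpha^2$. Normalize $\zeta$ so that its $s$-component is $p$. Then, for the system (\ref{sys}),
\begin{equation}\label{c2}
c_2=\mu_c\Big(\theta-\sum_i\rho(d_i)\,(q\cdot p^{(i)})^2\Big),\qquad d_i=\beta(1-\sigma_i).
\end{equation}
If $g\ge m(1+\alpha)^2$, then $\bar\rho=\rho(0)=\alpha/(2\Omega)$.
\end{lemma}

The proof is in Appendix A. The stability coefficient is also computed in \cite[Appendix B]{Li}, as a sum of three terms whose signs are examined separately. The form (\ref{c2}) keeps the cancellation between these terms.

\begin{theorem}\label{th:local}
Let Assumptions 1 and 2 hold, and let $g>m\alpha^2$.
\begin{itemize}
\item[(1)] If $\sigma_2<1$ and $(K-1)\bar\rho<1$, then the bifurcation of (\ref{sys}) at $\mu_c$ is supercritical, so conclusion (A) of Theorem \ref{th:hopf} holds.
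\item[(2)] If $(K_m-1)\bar\rho<1$, it is supercritical for every $n$ and every $W_0$ with $\sigma_2<1$.
\item[(3)] If $(K_m-1)\bar\rho>1$, it is subcritical for some $n$ and some $W_0$ with $\sigma_2<1$.
\end{itemize}
For $g\ge m(1+\alpha)^2$, the inequalities involving $\bar\rho$ in (1) and (2) read, respectively,
\begin{equation}\label{explicit}
K<1+\frac{2\Omega}{\alpha}\qquad\mbox{and}\qquad g>m\alpha^2+\frac{\alpha m(m-2)^2}{2(m-1)} .
\end{equation}
\end{theorem}

Proof: Lemma \ref{lem:coef} gives $c_2\ge\mu_c\theta\,(1-(K-1)\bar\rho)$, which proves (1). It also gives (\ref{explicit}).

For (2) we need $K\le K_m$. This is a known bound on sample kurtosis \cite{Dalen}, and we include a proof. Let $w\in\R^m$ be a unit vector with sum zero. The compression of $\mathrm{diag}(w)$ to $\one^\perp$ has $m-1$ eigenvalues, with sum $0$ and sum of squares $1-2/m$. By the Cauchy--Schwarz inequality, each is at most $\chi=(m-2)/\sqrt{m(m-1)}$. Thus $w\cdot p_r^2\le\chi|p_r|^2$ for all such $w$, that is, $|q_r|\le\chi|p_r|^2$. Hence $K-1\le m\chi^2=K_m-1$.

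For (3), choose $d>0$ with $(K_m-1)\rho(d)>1$, and put $c=1-d/\beta<1$. Let $\phi\in\R^m$ be the unit vector in the direction $(m-1,-1,\dots,-1)^T$. The projection of $\phi^2$ onto $\one^\perp$ is $\chi\phi$. For even $n\ge4$, let $e_+=\one/\sqrt n$ and $e_-=(1,-1,\dots,1,-1)^T/\sqrt n$ in $\R^n$, and set
\[
W_0=G\otimes\phi\phi^T,\qquad G=e_-e_-^T+c\,e_+e_+^T-\frac{1+c}{n-2}\big(I-e_-e_-^T-e_+e_+^T\big).
\]
The diagonal of $G$ is zero, and Assumptions 1 and 2 hold. For large $n$ the largest eigenvalue is $1$ and is simple, with $p=e_-\otimes\phi$ and $K=K_m$. The vector $q$ is parallel to the eigenvector $e_+\otimes\phi$, whose eigenvalue is $c$. So $c_2=\mu_c\theta\,(1-(K_m-1)\rho(d))<0$. $\blacksquare$

\begin{remark}
Theorem \ref{th:local} contains Theorem 3 of \cite{Li}, whose hypotheses imply $g>m\alpha^2$. For $m=2$ we have $K=1$. For $m\ge3$ those hypotheses give $g\ge m(1+\alpha)^2$ and $K\le3$, while the bound on $K$ in (\ref{explicit}) is then at least $5+2/\alpha$.
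\end{remark}

\subsection{Equilibrium analysis}

We write $F\preceq G$ if there is a smooth function $Y$ of the state such that $F\le G+\frac{d}{dt}Y$ along all bounded complete solutions. We write $F\simeq G$ if this holds with equality.

We use the invariance principle in the following form. Suppose that $Z\ge0$ is continuous, that $Z\preceq0$, and that $Z$ does not vanish identically along any nonzero bounded complete solution. Then $\mathcal A_\mu=\{0\}$. Indeed, $Y$ is nondecreasing along a bounded complete solution, so it is constant on each of the two limit sets. Both sets are therefore $\{0\}$. Hence $Y$ is constant along the solution, and $Z$ vanishes there.

The first result has explicit hypotheses and does not need simplicity.

\begin{proposition}\label{prop:explicit}
The origin of (\ref{sys}) is globally asymptotically stable in each of the following cases:
\begin{itemize}
\item[(a)] $\mu\le2(1+\alpha)$ and $g>\alpha(\mu-2)$;
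\item[(b)] $\mu\,\big(1+\eta+m\beta^2/g\big)<\mu_c$, where $\eta=6m\sqrt{B/(\alpha g)}$.
\end{itemize}
\end{proposition}

Proof: Condition (b) implies $g>\beta\mu$, so in both cases the origin is the only equilibrium. Let $c=2$ in case (a) and $c=m$ in case (b). Put $v=cu/m$, $\hat A=\frac1cW|_E$ and $\hat\gamma=g/c$. Given a bounded complete solution, let $x$ be the bounded solution of
\[
\ddot x+\beta\dot x+\alpha x=v,
\]
and let $y=\dot x+\alpha x$, so that $v=\dot y+y$. A stable linear equation has only one bounded complete solution, whence
\[
a=\hat\gamma(\dot x+x),\qquad s=\hat Ay-\hat\gamma x .
\]
Thus $(x,\dot x)$ solves an autonomous system, whose bounded complete solutions correspond to those of (\ref{sys}). In this proof we take it as the state. Note that $\ddot x$ is a smooth function of it.

We have $v\cdot\dot s=\frac cm\dot U\simeq0$. Inserting $\dot s=\hat A\dot y-\hat\gamma\dot x$ and dropping total derivatives, we obtain
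\begin{equation}\label{ids}
\begin{aligned}
\dot y\cdot\hat A\dot y&\simeq\hat\gamma\beta|\dot x|^2,&\qquad|\dot y|^2&\simeq|\ddot x|^2+\alpha^2|\dot x|^2,\\
\dot v\cdot\dot x&\simeq\alpha|\dot x|^2-|\ddot x|^2,&\dot v\cdot\dot s&\simeq\hat\gamma\big(|\ddot x|^2+|\dot x|^2\big).
\end{aligned}
\end{equation}

(a) We also have $|\dot v|^2\simeq|\dddot x|^2+(1+\alpha^2)|\ddot x|^2+\alpha^2|\dot x|^2$. With $k=\hat\gamma-\alpha^2>-1$, this and (\ref{ids}) give
\[
\big(\dot v\cdot\dot s-|\dot v|^2\big)+|\dddot x+k\dot x|^2+\frac{1+k}{\beta}\,\dot y\cdot(\beta I-\hat A)\dot y\simeq0 .
\]
All three terms are nonnegative, by Lemma \ref{lem:soft}(iii) and $\mu\le2\beta$. If the first vanishes identically, then $\dot s_r=0$ whenever $s_r\ne0$. So $s$ is constant, and the solution is the equilibrium. The invariance principle applies.

(b) Now $v=u$. Since $\dot x+x=a/\gamma$, Lemma \ref{lem:attr}(ii) bounds all entries of $a/\gamma$ and of $x$ in modulus by $\eta/3$. Hence the entries of $\beta\dot x+\alpha x=\beta a/\gamma-x$ are at most $\eta$. The term $\ddot x\cdot\dot x^2$ is a total derivative, so (\ref{var}) gives
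\[
\dot x\cdot M\dot x\le|\dot x|^2+u\cdot\dot x^2\simeq|\dot x|^2+(\beta\dot x+\alpha x)\cdot\dot x^2\le(1+\eta)|\dot x|^2 .
\]
Using $\dot u=M\dot s$ and (\ref{ids}), we get
\[
0\le\frac1\gamma(\dot s+\gamma\dot x)\cdot M(\dot s+\gamma\dot x)\preceq-|\ddot x|^2+\big(1+2\alpha+\gamma(1+\eta)\big)|\dot x|^2 .
\]
Consequently
\[
\gamma\beta|\dot x|^2\preceq\frac\mu m|\dot y|^2\preceq\frac\mu m\big(\beta^2+\gamma(1+\eta)\big)|\dot x|^2 .
\]
Condition (b) now gives $|\dot x|^2\preceq0$, and the invariance principle applies again. $\blacksquare$

\begin{remark}
The proof of (a) is an instance of the multiplier method for slope-restricted nonlinearities (cf.\ \cite{ZF}). Case (a) contains Proposition 2 of \cite{Li}, whose hypotheses imply $\mu<2\beta$ and, when $\mu>2$, also $g>2\beta$. Case (b) covers any given $\mu<\mu_c$ once $g$ is large.
\end{remark}

The gain required in (b) tends to infinity as $\mu\to\mu_c$, so the critical value needs another argument. Put $\varepsilon=\gamma^{-1/2}$, $b=\varepsilon a$ and $z=(s,b)$, and let a prime denote differentiation with respect to $t/\varepsilon$. Then
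\begin{equation}\label{scaled}
s'=-b+\varepsilon(Au-s),\qquad b'=u-\varepsilon\alpha b .
\end{equation}
The energy $H=U+\frac12|b|^2$ satisfies
\begin{equation}\label{energy}
H'=\varepsilon\big(u\cdot Au-u\cdot s-\alpha|b|^2\big).
\end{equation}
By Lemma \ref{lem:attr}(ii), for $\mu$ in a bounded interval all bounded complete solutions of (\ref{scaled}) lie in one ball $\mathcal B$, independent of $\varepsilon$.

\begin{proposition}\label{prop:critical}
Let $\sigma_2<1$. There is $g_1$, depending only on $m$, $W_0$ and $\alpha$, such that the origin of (\ref{sys}) is globally asymptotically stable for all $g\ge g_1$ and all $\mu\in[0,\mu_c]$.
\end{proposition}

Proof: All estimates are on $\mathcal B$. The constants $C$, and those implied by $O(\cdot)$, are independent of $\varepsilon\in(0,1]$ and $\mu\in[0,\mu_c]$. Since $\Delta\ge0$, we can define $|\xi|_\Delta^2=\xi\cdot\Delta\xi$. Put
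\[
N=\frac1m\sum_r(u_r\cdot b_r)^2,\qquad\mathcal D=|u|_\Delta^2+N,\qquad\mathcal E=|u|_\Delta^2+|b|_\Delta^2+|z|^4 .
\]
From $u=s+O(|s|^2)$ we get $|s|_\Delta\le C\sqrt{\mathcal E}$. We will show that $\mathcal E\preceq0$ for small $\varepsilon$.

\emph{Step 1: $\mathcal D\preceq C\varepsilon\mathcal E$.} By (\ref{scaled}),
\begin{align*}
(s\cdot b)'&=u\cdot s-|b|^2+\varepsilon\,b\cdot(Au-s-\alpha s),\\
(u\cdot b)'&=|u|^2-b\cdot Mb+\varepsilon\,b\cdot\big(M(Au-s)-\alpha u\big),\\
\tfrac13(\one\cdot b^3)'&=u\cdot b^2-\varepsilon\alpha\,\one\cdot b^3 .
\end{align*}
By (\ref{var}), $b\cdot Mb=|b|^2+u\cdot b^2-N$. The indefinite term $u\cdot b^2$ therefore cancels in the sum of the last two lines. Together with (\ref{energy}), this gives
\begin{equation}\label{key}
\Big(\frac H\varepsilon+s\cdot b-\beta\,u\cdot b-\frac\beta3\,\one\cdot b^3\Big)'=-|u|_\Delta^2-\beta N+\varepsilon R,
\end{equation}
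where
\[
R=b\cdot(I-\beta M)(Au-s)-\alpha\,b\cdot(s-\beta u)+\alpha\beta\,\one\cdot b^3 .
\]
Since $M(0)=I$ and $Au-s=\alpha s-\Delta s+O(|s|^2)$, Taylor's formula yields
\[
R=\alpha\,b\cdot\Delta s+R_3(z)+O(|z|^4),
\]
where $R_3$ is a cubic form with uniformly bounded coefficients.

To remove $R_3$, write
\[
z'=\Lambda z+O(|s|_\Delta+|z|^2),\qquad\Lambda(s,b)=(\varepsilon\alpha s-b,\ s-\varepsilon\alpha b).
\]
We have $\Lambda^2=-\nu^2I$ with $\nu^2=1-\varepsilon^2\alpha^2\ge1-\alpha^2$. On cubic forms, the map $\Theta\mapsto\nabla\Theta\cdot\Lambda z$ thus has the eigenvalues $\pm\mathrm i\nu$ and $\pm3\mathrm i\nu$. It is invertible for all $\varepsilon\in[0,1]$, and by continuity its inverse is uniformly bounded. So there is a cubic form $\Theta$ with
\[
R_3=\Theta'+O(|z|^2|s|_\Delta+|z|^4).
\]
Hence $R\preceq C\mathcal E$, and (\ref{key}) proves the claim.

\emph{Step 2: $\mathcal E\preceq C\mathcal F$, where $\mathcal F=\sqrt{\mathcal D\mathcal E}+\varepsilon\mathcal E$.} We recover the terms of $\mathcal E$ by differentiating cross terms, a device familiar from hypocoercivity \cite{CVillani}. Clearly $|u|_\Delta^2\le\mathcal F$. Next,
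\[
(s\cdot\Delta b)'=-|b|_\Delta^2+s\cdot\Delta u+\varepsilon(Au-\beta s)\cdot\Delta b .
\]
As $A$ commutes with $\Delta$, we have $|Au|_\Delta\le C|u|_\Delta$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{bdelta}
|b|_\Delta^2\preceq C\mathcal F .
\end{equation}

For the quartic terms we use
\begin{align}
(|b|^2\,s\cdot b)'&=-|b|^4+|b|^2\,s\cdot u+2(u\cdot b)(s\cdot b)+O(\varepsilon|z|^4),\label{q1}\\
(|s|^2\,s\cdot b)'&=|s|^2\,s\cdot u-|s|^2|b|^2-2(s\cdot b)^2+O(\varepsilon|z|^4).\label{q2}
\end{align}
Decompose each $\xi\in E$ as $\xi=\xi_\parallel p+\xi_\perp$, with $\xi_\parallel\in\R$ and $\xi_\perp\cdot p=0$. On $p^\perp$ we have $\Delta\ge\beta(1-\max\{\sigma_2,0\})>0$, so $|\xi_\perp|\le C|\xi|_\Delta$. This is the only use of simplicity. We have
\[
|b|^2\,s\cdot u=b_\parallel s_\parallel\,(u\cdot b-u_\perp\cdot b_\perp)+b_\parallel^2\,s_\perp\cdot u_\perp+|b_\perp|^2\,s\cdot u
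\]
and $|u\cdot b|\le C\sqrt N$. The two middle terms on the right of (\ref{q1}) are therefore at most $C|z|^2\sqrt{\mathcal D}+C|b|_\Delta^2$. With (\ref{bdelta}), this gives $|b|^4\preceq C\mathcal F$.

Since $M>0$, there is $c>0$ with $s\cdot u\ge c|s|^2$ on $\mathcal B$. The right side of (\ref{q2}) is then at least $\frac c2|s|^4-C|b|^4-C\varepsilon|z|^4$. So $|s|^4\preceq C\mathcal F$, and the claim follows.

\emph{Step 3.} By Step 2, Young's inequality and Step 1,
\[
\mathcal E\preceq\tfrac14\mathcal E+C\mathcal D+C\varepsilon\mathcal E\preceq\big(\tfrac14+C\varepsilon\big)\mathcal E .
\]
For small $\varepsilon$ this gives $\mathcal E\preceq0$. Since $\mathcal E>0$ for $z\ne0$, the invariance principle applies. $\blacksquare$

\subsection{Global analysis of closed orbits}

We can now prove the main result.

\begin{theorem}\label{th:global}
Let Assumptions 1 and 2 hold, and let $\sigma_2<1$. There is a number $g^*$, depending only on $m$, $W_0$ and $\alpha$, such that the following holds for the system (\ref{sys}) whenever $g>g^*$.
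\begin{itemize}
\item[(1)] The origin is globally asymptotically stable for $0\le\mu\le\mu_c$, and unstable for $\mu>\mu_c$.
\item[(2)] There is $\delta>0$ such that, for $\mu_c<\mu<\mu_c+\delta$, the whole state space contains exactly one closed orbit. It is orbitally asymptotically stable. It attracts every solution outside the stable manifold of the origin, which has codimension two.
\end{itemize}
For $m=2$ one can take $g^*=2\alpha^2$, and no smaller value.
\end{theorem}

Proof: Instability for $\mu>\mu_c$ follows from (\ref{char}). For $m=2$ and $g>2\alpha^2$, Proposition \ref{prop:explicit}(a) gives (1), and the bifurcation is supercritical because $K=1$. For $m=2$ and $g<2\alpha^2$, (\ref{char}) has a positive root at $\mu_c$, so (1) fails. For $m\ge3$ take
\[
g^*=\max\Big\{g_1,\ m(1+\alpha)^2,\ m\alpha^2+\frac{\alpha m(m-2)^2}{2(m-1)}\Big\}.
\]
Then Proposition \ref{prop:critical} gives (1), and the bifurcation is supercritical by Theorem \ref{th:local}.

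In both cases let $\mathcal N$ be the neighborhood from Theorem \ref{th:hopf}. We have shown that $\mathcal A_{\mu_c}=\{0\}$. By Lemma \ref{lem:attr}(i), $\mathcal A_\mu$ lies in the interior of $\mathcal N$ for $\mu$ near $\mu_c$. Thus all closed orbits lie in $\mathcal N$, and every solution eventually stays there. Conclusion (A) of Theorem \ref{th:hopf} therefore describes all solutions. By (\ref{char}), for $\mu$ slightly above $\mu_c$ the origin is hyperbolic with exactly two unstable eigenvalues. This proves (2). $\blacksquare$

\medskip
To dispense with simplicity we use Theorem \ref{th:wu}, together with a period that the branch cannot cross. Bounds on periods are a standard way to estimate the length of such branches (cf.\ \cite{Hooton}). Ours comes from the next lemma, which is proved in Appendix B.

\begin{lemma}\label{lem:barrier}
There are $T_m\in(2\pi,4\pi)$ and $\kappa_m>1$, depending only on $m$, such that every nonzero $T_m$-periodic solution of $s''=-u(s)$ in $E$ satisfies
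\[
\int_0^{T_m}|s'|^2>\kappa_m\int_0^{T_m}|u(s)|^2 .
\]
One can take $\kappa_2=5/2$.
\end{lemma}

\begin{theorem}\label{th:multiple}
Let Assumptions 1 and 2 hold, with a leading eigenvalue of any multiplicity.
\begin{itemize}
\item[(1)] There is $g^{**}$, depending only on $m$, $W_0$ and $\alpha$, such that (\ref{sys}) has a closed orbit whenever
\[
g>g^{**},\qquad\mu_c<\mu<\kappa_m\mu_c,\qquad\mu\sigma_i\ne\mu_c\ \mbox{ for all } i .
\]
\item[(2)] If $m=2$ and $g>2\alpha^2$, there is $\delta>0$ such that (\ref{sys}) has a closed orbit for all $\mu\in(\mu_c,\mu_c+\delta)$.
\end{itemize}
\end{theorem}

Proof: We begin with an observation. Suppose that nonzero periodic solutions tend to zero uniformly, while their parameters converge and their periods tend to $T>0$. Divide them by their supremum norms and apply the Arzel\`a--Ascoli theorem. This produces a nonzero $T$-periodic solution of the limiting linearized system.

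(1) We work with (\ref{scaled}) and $\mathcal I=(0,\kappa_m\mu_c)$. We claim that for small $\varepsilon$ there is no nonzero $T_m$-periodic solution for any $\mu\in\mathcal I$. Otherwise take a sequence of such solutions with $\varepsilon\to0$. They lie in $\mathcal B$. Along a subsequence, $\mu$ converges and the solutions converge uniformly to a $T_m$-periodic solution of $s'=-b$, $b'=u$. The limit is nonzero by the observation, since $T_m\notin2\pi\mathbb Z$. It satisfies $\int u\cdot s=\int|s'|^2=\int|b|^2$. Integrating (\ref{energy}) over a period, dividing by $\varepsilon$ and passing to the limit, we find
\[
\beta\int|s'|^2=\int u\cdot Au\le\kappa_m\beta\int|u|^2 .
\]
This contradicts Lemma \ref{lem:barrier}, and the claim follows.

Take $g$ so large that the claim holds, that $g>\alpha\kappa_m\mu_c$, and that $T_0=2\pi/\sqrt{1-\varepsilon^2\alpha^2}<T_m$. By Lemma \ref{lem:attr}(iii) and (\ref{char}), Theorem \ref{th:wu} applies. Let $\mathcal C$ be the component of $(0,\mu_c,T_0)$. By the observation, a point $(0,\mu,T)$ can lie in $\Sigma$ only if $\mu\sigma_i=\mu_c$ for some $i$ and $T\in T_0\mathbb Z$. Since $T_0<T_m<2T_0$, no point of $\Sigma$ has $T=T_m$. By Proposition \ref{prop:explicit}(a), no point of $\Sigma$ has $\mu=1$.

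Suppose that there is no closed orbit at some $\mu^\dagger$ satisfying the hypotheses. Then no point of $\Sigma$ has $\mu=\mu^\dagger$ either. By connectedness, $1<\mu<\mu^\dagger$ and $T<T_m$ on $\mathcal C$. A closed orbit of a vector field with Lipschitz constant $L$ has period at least $2\pi/L$ \cite{Yorke}, so $T$ is bounded away from zero on $\mathcal C$. All solutions in $\mathcal C$ lie in $\mathcal B$. Hence $\mathcal C$ is compact, which contradicts Theorem \ref{th:wu}.

(2) Apply Theorem \ref{th:wu} to (\ref{sys}) on an interval $\mathcal I$ around $\mu_c$. Choose it so short that $g>\alpha(\mu-2)$ on $\mathcal I$ and that imaginary eigenvalues occur only at $\mu_c$. The constant solutions in $\Sigma$ then form a discrete set with $\mu=\mu_c$. The noncompact component thus contains a nonconstant solution. Its parameter $\mu'$ exceeds $\mu_c$, by Proposition \ref{prop:explicit}(a). By connectedness, the component contains a nonconstant solution for every $\mu\in(\mu_c,\mu')$. $\blacksquare$

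\medskip
Table \ref{tab} compares the results with those of \cite{Li}.

\begin{table}[htb]
\centering\small
\caption{Sufficient conditions for the system (\ref{sys}), with $g>m\alpha^2$ in the last three rows.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{4.2cm}|p{4.6cm}|p{5.6cm}}
\hline
Property & Li et al.\ \cite{Li} & This paper\\ \hline
Globally stable origin & $\mu_{\max}(W)<2(1+\alpha)$, $g$ large & $\mu<\mu_c$, $g$ as in Proposition \ref{prop:explicit};\newline or $\mu\le\mu_c$, $\sigma_2<1$, $g>g^*$\\ \hline
Locally stable cycle\newline just above $\mu_c$ & $\sigma_2<1$; for $m\ge3$ also\newline $g\ge m(1+\alpha)^2$ and $K\le3$ & $\sigma_2<1$, $(K-1)\bar\rho<1$\\ \hline
Almost globally attracting cycle just above $\mu_c$ & not treated & $\sigma_2<1$, $g>g^*$\\ \hline
Closed orbit for\newline any multiplicity & not treated & $\mu_c<\mu<\kappa_m\mu_c$, all $\mu\sigma_i\ne\mu_c$,\newline $g>g^{**}$\\ \hline
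\end{tabular}
\end{table}

\section{Examples}

\emph{One stored pattern.} Let $m\ge3$, and store the pattern $[1,\dots,1]$ by Learning rule 1 of \cite{Li}. With $\phi$ as in the proof of Theorem \ref{th:local}, the matrix $W_0$ acts on $E$ as
\[
\frac{1}{n-1}(\one\one^T-I)\otimes\phi\phi^T .
\]
The leading eigenvalue is simple, $K=K_m$, and $q$ is parallel to $p$. Since $K_m\ge13/4$ for $m\ge5$, Theorem 3 of \cite{Li} does not apply to these networks for any $g$, whereas Theorem \ref{th:global} does for large $g$.

By (\ref{c2}), for $g>m\alpha^2$ the coefficient $c_2$ has the sign of
\[
g-m\alpha^2-\frac{\alpha m(m-2)^2}{2(m-1)} .
\]
For the values $\alpha=1/54$ and $g=97/54$ used in \cite{Li,GVillani}, the bifurcation is supercritical for $3\le m\le15$ and subcritical for $m=16$. A subcritical bifurcation produces closed orbits below $\mu_c$. So for $m\ge3$ the number $g^*$ in Theorem \ref{th:global} cannot in general be replaced by $m\alpha^2$.

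\emph{Arbitrary weights.} Let $\alpha=1/54$ and $g\ge m(1+\alpha)^2$, and let the leading eigenvalue be simple. By (\ref{explicit}), the condition $K\le3$ can be relaxed to $K<113$. This holds automatically for $m\le114$.

\emph{A double eigenvalue.} Take two uncoupled copies of a network satisfying Theorem \ref{th:global}(2). The product of the two limit cycles is a torus filled with closed orbits. Hence the uniqueness in Theorem \ref{th:global} can fail without simplicity.

\section{Conclusion}

For a simple leading eigenvalue and sufficiently strong adaptation, the Hopf point $\mu=m(1+\alpha)$ is the global threshold of the free recall model, for every $m$ and every leading eigenvector. Up to this value all solutions become uniform, and just above it almost all solutions approach one limit cycle. The existence of a closed orbit survives when the eigenvalue is multiple.

Several questions remain. We have not computed $\delta$ or $g^{**}$, nor $g^*$ and $\kappa_m$ for $m\ge3$. Theorem \ref{th:multiple} makes no claim about stability. Finally, the cycles of Theorem \ref{th:global} have small amplitude, so our results do not describe the large oscillations and the chaos observed numerically in \cite{Li}.

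\appendix
\section{Proof of Lemma \ref{lem:coef}}

Let $\hat u_k$ and $\hat s_k$ be the Fourier coefficients of a periodic solution from Theorem \ref{th:hopf}. Here $\omega_0=\sqrt\Omega$. Eliminating $a$ from (\ref{sys}) gives $\hat u_k-\hat s_k=L(\mathrm ik\omega)\hat u_k$, where
\[
L(\lambda)=\frac{(\lambda^2+\Omega)I+(\lambda+\alpha)\Delta}{D(\lambda)},\qquad D(\lambda)=(\lambda+1)(\lambda+\alpha).
\]
Since $s=\Pi\log(\one+u)$, we obtain
\begin{equation}\label{hb}
L(\mathrm ik\omega)\hat u_k=\Pi\big[\tfrac12u^2-\tfrac13u^3\big]_k+O(h^4),
\end{equation}
where $[\cdot]_k$ denotes the $k$th Fourier coefficient. After a time shift and a change of $h$ by $O(h^2)$, which does not affect $c_2$, we have $p\cdot\hat u_1=h$ and $u=2hp\cos\omega t+O(h^2)$.

Let $L_0=L(0)$ and $L_2=L(2\mathrm i\omega_0)$, evaluated at $\mu_c$. Both are invertible. For $k=0$ and $k=2$, (\ref{hb}) gives
\[
\hat u_0=h^2L_0^{-1}q+O(h^3),\qquad\hat u_2=\tfrac12h^2L_2^{-1}q+O(h^3).
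\]
For $k=1$ the bracket equals $hp(\hat u_0+\hat u_2)-h^3p^3+O(h^4)$. Taking the scalar product with $p$, we get
\[
\Omega-\omega^2+(\alpha+\mathrm i\omega)\frac{\mu_c-\mu}{m}=h^2D(\mathrm i\omega_0)\Gamma+O(h^3),
\]
where
\[
\Gamma=q^TL_0^{-1}q+\tfrac12q^TL_2^{-1}q-|q|^2-\theta .
\]
Now take imaginary parts and use $\mathrm{Im}\,D(\mathrm i\omega_0)=\beta\omega_0$. This gives (\ref{c2}) with
\begin{equation}\label{rho2}
\rho(d)=\frac{\alpha}{\Omega+\alpha d}-1+\frac{1}{2\beta\omega_0}\,\mathrm{Im}\,\frac{D(\mathrm i\omega_0)D(2\mathrm i\omega_0)}{\alpha d-3\Omega+2\mathrm i\omega_0d}.
\end{equation}
The numerator in the last term is
\[
\alpha^2-5\alpha\Omega+4\Omega^2-2\beta^2\Omega+3\mathrm i\beta\omega_0(\alpha-2\Omega).
\]
That term therefore equals
\[
\frac{9\beta\Omega(2\Omega-\alpha)+d\,\big(P-6\alpha\beta(2\Omega-\alpha)\big)}{2\beta Q(d)}
=1-\frac{\alpha}{2\Omega}+\frac{d\,(\Omega P/\beta-Sd)}{2\Omega Q(d)} ,
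\]
and (\ref{rho2}) agrees with (\ref{rho}).

Next let $g\ge m\beta^2$, that is, $\Omega\ge1+2\alpha$. In this range $\partial P/\partial\Omega\le-12-8\alpha+10\alpha^2<0$. At $\Omega=1+2\alpha$ we have $P-18\alpha^2\beta=-4+3\alpha^2-\alpha^3<0$. Hence $P/\beta<18\alpha^2$. By (\ref{rho}), the inequality $\rho(d)\le\rho(0)$ follows once we show that
\[
2\alpha^2Q(d)-(18\alpha^2\Omega-Sd)(\Omega+\alpha d)=(S-30\alpha^3)\Omega d+\big(\alpha S+2\alpha^2(\alpha^2+4\Omega)\big)d^2
\]
is nonnegative. This is true because $\Omega\ge3\alpha$ gives $S\ge60\alpha^2$. $\blacksquare$

\section{Proof of Lemma \ref{lem:barrier}}

The equation $s''=-u(s)$ does not couple the hypercolumns, so it suffices to treat one block. Fix $T\in(2\pi,4\pi)$. All integrals are over $[0,T]$.

\emph{Step 1: reduction.} The $T$-periodic solutions form a compact set. Indeed, $s''$ is bounded and $s'$ has mean zero, so $s'$ is bounded. Then $\int U\le\int u\cdot s=\int|s'|^2$ bounds $s$. The zero solution is isolated in this set: otherwise normalization would give a nonzero $T$-periodic solution of $s''=-s$. So the nonzero solutions also form a compact set.

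The term $u\cdot(s')^2=-s''\cdot(s')^2$ is a total derivative. Thus (\ref{var}) gives
\[
\int|u|^2=-\int u\cdot s''=\int s'\cdot Ms'=\int|s'|^2-\frac1m\int(U')^2 .
\]
By compactness, it is enough to find $T$ such that $U$ is not constant along any nonzero $T$-periodic solution.

Suppose that $U$ is constant along a solution. Then the functions $y_j=\log(1+u_j)=s_j-U/m$ have constant sum, and each solves
\begin{equation}\label{toda}
y''+e^y-1=0 .
\end{equation}
Schaaf's criterion \cite{Schaaf} states that the minimal period of $y''+\psi(y)=0$ increases strictly with the energy if $\psi(0)=0$, $\psi'>0$ and $5(\psi'')^2>3\psi'\psi'''$. It applies to (\ref{toda}), whose minimal periods therefore increase strictly from $2\pi$.

\emph{Step 2: choice of the period.} Let $y$ solve (\ref{toda}) with $y(0)=h$ and $y'(0)=0$. For small $h$ its frequency $\omega(h)$ is analytic, with $\omega(0)=1$, and
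\[
y(\vartheta/\omega)=\sum_{k\ge1}h^kY_k(\vartheta),\qquad Y_1=\cos\vartheta,
\]
with $2\pi$-periodic $Y_k$. Compare powers of $h$ in $\omega^2y_{\vartheta\vartheta}+y=-(e^y-1-y)$. By induction, $Y_k$ is a trigonometric polynomial of degree at most $k$. Its coefficient $\ell_k$ of $e^{\mathrm ik\vartheta}$ satisfies
\[
\ell_1=\frac12,\qquad(k^2-1)\ell_k=\sum_{j=2}^k\frac1{j!}\sum_{\substack{k_1+\dots+k_j=k\\k_1,\dots,k_j\ge1}}\ell_{k_1}\cdots\ell_{k_j}\quad(k\ge2),
\]
because the terms containing $\omega^2-1$ have degree less than $k$. Thus all $\ell_k$ are positive, and the $k$th Fourier coefficient of $y$ is $\ell_kh^k+O(h^{k+1})$. Fix $h>0$ so small that these coefficients are nonzero for $1\le k\le m$ and that the period of $y$ is less than $4\pi$. Let $T_m$ be this period.

By Step 1, every $T_m$-periodic solution of (\ref{toda}) is zero or a translate of $y$. If $U$ were constant along a nonzero $T_m$-periodic solution $s$, some sum $\sum_{j=1}^{J}y(t+t_j)$ with $1\le J\le m$ would be constant. The numbers $\zeta_j=e^{\mathrm i\omega t_j}$ would then satisfy $\sum_j\zeta_j^k=0$ for $1\le k\le J$. Newton's identities give $\prod_j\zeta_j=0$, which is impossible. This proves the existence of $\kappa_m>1$.

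\emph{Step 3: the constant for $m=2$.} Here $s=(x,-x)$ and $x''=-\tanh x$. We take instead $T_2=2\pi\sqrt{7/2}$. The planar vector field has Lipschitz constant $1$, so every minimal period is at least $2\pi$ \cite{Yorke}. A nonzero $T_2$-periodic solution therefore has minimal period $T_2$. Since $\tanh$ is odd, $s(t+T_2/2)=-s(t)$, and $u$ has only odd harmonics.

The squared frequencies of these harmonics are $\xi_k=2k^2/7$. For odd $k$ we have $(\xi_k-\xi_1)(\xi_k-\xi_3)\ge0$, that is, $\xi_1\xi_3/\xi_k\ge\xi_1+\xi_3-\xi_k$. Also $M\le I$ gives $\int|u'|^2\le\int u'\cdot s'=\int|u|^2$. By Parseval's identity,
\[
\xi_1\xi_3\int|s'|^2\ge(\xi_1+\xi_3)\int|u|^2-\int|u'|^2\ge(\xi_1+\xi_3-1)\int|u|^2 .
\]
Finally $(\xi_1+\xi_3-1)/(\xi_1\xi_3)=91/36>5/2$. $\blacksquare$

\end{document}
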